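\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\wcla}[2]{{}_{(#1)}\,#2}
\newcommand{\xor}{\oplus}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{SAT, Max2XOR and Trees:\\ A Short Proof for the Tree-Like Gadget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to hand a SAT instance to a quantum annealer is to replace its clauses by weighted XOR constraints on at most two variables. Ans\'otegui and Levy proved that, for a clause on $k\geq 2$ distinct variables, every full binary tree with $k$ leaves gives such a translation: a $(k-1,\frac32(k-1))$-gadget with $k-2$ auxiliary variables and energy gap~$4$. Their proof uses two inductions and a case analysis.

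We give a direct proof of the whole theorem, including strictness. The value of any assignment is $k-1$ minus the number of nodes that differ from both of their children, and when the clause is false, a deepest true node is one of them. For completeness, we also verify their Clique-like gadget, defined when $k$ is a power of two, following their own idea.
\end{abstract}

\section{Introduction}

\subsection*{Quantum Annealers and Max2XOR}

A quantum annealer searches for a minimum of an Ising function
\[
H=\sum_i h_i z_i+\sum_{i<j}J_{ij}z_iz_j,\qquad z_i\in\{-1,+1\}.
\]
Write $z_i=2y_i-1$ with $y_i$ Boolean. Up to an additive constant, a penalty $w$ for violating $y_i=c$ is the term $\pm\frac w2z_i$, and a penalty $w$ for violating $y_i\xor y_j=c$ is the term $\pm\frac w2z_iz_j$. Hence minimizing $H$ amounts to satisfying a maximum weight of such constraints. This problem is called Max2XOR.

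\subsection*{Gadgets}

A long clause is not a quadratic function of its variables, so its translation needs auxiliary ones. A translation is a \emph{gadget}~\cite{TSSW} when the best choice of the auxiliary variables reveals whether the clause holds: it satisfies weight $\alpha$ if the clause is true, and at most $\alpha-1$ if it is false. On an annealer, two further quantities matter. Every auxiliary variable costs a qubit, and the largest coefficient limits how much $H$ can be scaled up.

Ans\'otegui and Levy~\cite{AL24} obtain one gadget from every full binary tree whose leaves are the $k\geq2$ literals of the clause. Their Theorem~9 states that these \emph{Tree-like} gadgets are correct and gives their parameters. It contains their Theorem~6, on the \emph{Regular-like} gadget, as a special case. The purpose of this paper is to give a simpler proof of it (Theorem~\ref{thm:tree} below). The constructions and the statements are theirs.

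\subsection*{Related Work}

Ans\'otegui and Levy introduce the Tree-like gadget in~\cite{AL22} and study it for annealers in~\cite{AL24}. Both papers give the same proof, through a four-part lemma in which the root is a free variable (\cite[Lemma~13]{AL22}, \cite[Lemma~8]{AL24}). A first induction over the four-case recursive definition builds a good assignment. A second induction, which calls on the first, bounds the value when the clause is false, and it branches on the values of the children of the root. We keep their assignment, in which a node is the disjunction of the leaves below it. However, we add up the values of the triangles once, for an arbitrary assignment, instead of following them through the recursion. After that, each bound is immediate, and the lemma and its inductions are no longer needed. Our numbering and comparisons refer to the arXiv texts; we have not examined the proofs in the journal version~\cite{AL25}.

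The ingredients of our argument are classical. Up to the negation of one vertex, the triangle used below is that of the textbook reduction from Not-All-Equal 3SAT to MaxCUT~\cite[Chapter~9]{Pap}. It is also folklore that a long not-all-equal constraint can be split into ternary ones. One could therefore derive the theorem by splitting repeatedly along the tree and then composing gadgets. Our proof can be read as a shortcut of this route, with no intermediate problem, iteration or composition lemma.

Bian et al.~\cite{Bian} decompose formulas by the Tseitin encoding, which penalizes every violation of $p\leftrightarrow u\vee v$. For our upper bound, it only matters that violations of $p\to u\vee v$ are penalized. The observation that one implication suffices goes back to Plaisted and Greenbaum~\cite{PG}.

Boros et al.~\cite{BCR} quadratize a positive monomial of degree $k$ with $\lceil\log_2k\rceil-1$ auxiliary variables. Their penalty is half the product of two consecutive integers, as is the one behind the Clique-like gadget of~\cite{AL24} (Section~\ref{sec:clique}). None of the results cited here is used in our proofs.

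\section{Preliminaries}

A \emph{Max2XOR problem} $P$ is a finite set of constraints $\wcla{w}{y=c}$ or $\wcla{w}{y\xor z=c}$, with positive rational weights $w$ and $c\in\{0,1\}$. The \emph{value} $I(P)$ of an assignment $I$ is the total weight of the constraints that it satisfies.

A \emph{clause} is a disjunction $x_1\vee\cdots\vee x_k$ of literals on $k$ distinct variables. We allow literals and the constants $\hat0$, $\hat1$ inside constraints. Thus, $\neg y\xor z=c$ stands for $y\xor z=1-c$, while $y\xor\hat0=c$ stands for $y=c$, and $y\xor\hat1=c$ for $y=1-c$.

The next two definitions are equivalent, for the translation of clauses, to Definitions~1 and~3 of~\cite{AL24}.

\begin{definition}
Let $P$ be a Max2XOR problem of total weight $\beta$, over the variables of a clause $C$ and some fresh \emph{auxiliary} variables. We call $P$ an \emph{$(\alpha,\beta)$-gadget} for $C$ if, for every assignment to the variables of $C$, the largest value of an extension is $\alpha$ when $C$ is true, and at most $\alpha-1$ when $C$ is false. The gadget is \emph{strict} if, in the second case, this value is exactly $\alpha-1$.
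\end{definition}

\begin{definition}
The \emph{energy gap} $\Delta E$ of $P$ is the inverse of the largest of the numbers $|h_i|$ and $|J_{ij}|$ in its Ising function. In particular, if no two constraints involve the same set of variables and $w$ is the largest weight, then $\Delta E=2/w$.
\end{definition}

\section{Gadgets From SAT to Max2XOR}

\subsection{The Tree-Like Gadget}

A rooted tree is \emph{full binary} if every internal node has exactly two children. If it has $k$ leaves and $n$ internal nodes, counting its edges gives $2n=n+k-1$, so $n=k-1$.

\begin{definition}\label{def:tree}
Let $C=x_1\vee\cdots\vee x_k$ be a clause with $k\geq2$, and let $T$ be a full binary tree with leaves $x_1,\dots,x_k$. Let the root be the constant $\hat1$, and the other internal nodes be fresh variables. The problem $P_T$ contains, for every internal node $p$ with children $u$ and $v$, the \emph{triangle}
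\[
\wcla{1/2}{u\xor v=1},\qquad
\wcla{1/2}{u\xor p=0},\qquad
\wcla{1/2}{v\xor p=0}.
\]
\end{definition}

Figure~\ref{fig:tree} shows an example. Every problem $T^t(C,\hat1)$ of~\cite[Definition~7]{AL24} has this form. Indeed, a step of that recursion cuts the clause into two nonempty parts and adds one triangle, and its four cases only record which of the parts are single literals. The Regular-like gadget $T^0(C,\hat1)$ comes from the tree in which every right child is a leaf.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.2,yscale=1.25,
  nd/.style={draw,circle,minimum size=8mm,inner sep=1pt},
  on/.style={nd,fill=black!20}]
\node[on] (r)  at (4,0) {$\hat1$};
\node[on,double] (b3) at (2,1) {$b_3$};
\node[nd] (b2) at (6,1) {$b_2$};
\node[nd] (b1) at (1,2) {$b_1$};
\node[nd] (x3) at (3,2) {$x_3$};
\node[nd] (x4) at (5,2) {$x_4$};
\node[nd] (x5) at (7,2) {$x_5$};
\node[nd] (x1) at (0,3) {$x_1$};
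\node[nd] (x2) at (2,3) {$x_2$};
\foreach \s/\t in {x1/x2,b1/x3,x4/x5,b3/b2}
  \draw[blue,thick] (\s)--(\t);
\foreach \s/\t in {x1/b1,x2/b1,b1/b3,x3/b3,x4/b2,x5/b2,b3/r,b2/r}
  \draw[red,thick,dashed] (\s)--(\t);
\end{tikzpicture}
\caption{A problem $P_T$ for $k=5$, with the root at the bottom. Solid edges ask for different values and dashed edges for equal values. Shaded nodes are true. The clause is false, and the deepest true node $b_3$ differs from both of its children, so its triangle contributes nothing. The other three triangles contribute $1$ each.}\label{fig:tree}
\end{figure}

\begin{theorem}\label{thm:tree}
For every clause $C$ on $k\geq2$ distinct variables and every tree $T$ as in Definition~\ref{def:tree}, the problem $P_T$ is a strict $(k-1,\frac32(k-1))$-gadget for $C$, with $k-2$ auxiliary variables and $\Delta E=4$.
\end{theorem}

\begin{proof}
There are $k-1$ internal nodes, hence $k-2$ auxiliary variables and $\beta=\frac32(k-1)$. All weights are $1/2$ and no pair of nodes is joined twice, hence $\Delta E=4$.

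Call an internal node a \emph{defect} of an assignment $I$ if its value differs from those of both children. In the triangle of a defect, all three constraints fail. In any other triangle exactly two hold: if, say, $p=u$, then $u\xor p=0$ holds and the other two constraints are negations of each other. Therefore
\begin{equation}\label{eq:defects}
I(P_T)=k-1-(\text{number of defects of }I).
\end{equation}

Give each auxiliary variable the value of the disjunction of the leaves below it. Each of them then equals one of its children, and so does the root if $C$ is true. By~\eqref{eq:defects}, this extension has the largest possible value $k-1$ if $C$ is true, and value at least $k-2$ if $C$ is false.

Finally, let $C$ be false and take any extension. The root is true and no leaf is, so a deepest true node is a defect. By~\eqref{eq:defects}, the value is at most $k-2$.
\end{proof}

\begin{remark}
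The version with a free root also follows. Replace $\hat1$ by a variable $b$, and fix the values of $b$ and of the leaves. Then the best extension has value $k-1$ if $b$ equals some leaf, and $k-2$ otherwise. For $b=1$ this is the theorem. The case $b=0$ reduces to it, because complementing all nodes preserves every constraint. This recovers the optimal values in~\cite[Lemmas~5 and~8]{AL24}.
\end{remark}

\subsection{The Clique-Like Gadget}\label{sec:clique}

The remaining construction of~\cite{AL24} (Definition~10 and Theorem~11 there) saves auxiliary variables at the price of a smaller gap. We include it so that all three gadget theorems of that paper are proved here. The idea of giving masses to the nodes and computing the weight of a cut is already in~\cite{AL24}. We only arrange it so that both bounds come from one identity.

\begin{definition}\label{def:clique}
Let $C=x_1\vee\cdots\vee x_k$ be a clause, where $k\geq2$ is a power of two. Give mass $1$ to each of $x_1,\dots,x_k,\hat0$, and mass $2^j$ to a fresh variable $b_j$, for $1\leq j\leq\log_2k-1$. For every pair of these nodes $y,z$, the problem $T^c(C)$ contains the constraint $y\xor z=1$, whose weight is half the product of their masses.
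\end{definition}

\begin{theorem}\label{thm:clique}
For $k\geq2$ a power of two, $T^c(C)$ is a strict $(\alpha,\beta)$-gadget for $C$ with $\log_2k-1$ auxiliary variables, where
\[
\alpha=\frac{k(k-1)}2,\qquad \beta=\frac{11k^2-15k+4}{12}.
\]
Its energy gap is $32/k^2$ for $k\geq4$, and $4$ for $k=2$.
\end{theorem}

\begin{proof}
The masses add up to $2k-1$. If the true nodes have total mass $S$, the value is
\[
\frac{S(2k-1-S)}2=\alpha-\frac{(k-S)(k-S-1)}2 .
\]
The subtracted term is never negative, since $S$ is an integer. It is $0$ for $S\in\{k-1,k\}$, it is $1$ for $S=k-2$, and it is larger for $S<k-2$. If $r$ literals are true, the extensions realize exactly the masses $S=r,r+2,\dots,r+k-2$. For $1\leq r\leq k$, this list contains $k-1$ or $k$, so the best value is $\alpha$. For $r=0$, it ends at $k-2$, so the best value is $\alpha-1$.

The squares of the masses add up to $q=k+1+(k^2-4)/3$, and the total weight is $((2k-1)^2-q)/4=\beta$. For $k\geq4$, the two largest masses are $k/2$ and $k/4$, so the largest weight is $k^2/16$ and $\Delta E=32/k^2$. For $k=2$, all weights are $1/2$ and $\Delta E=4$.
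\end{proof}

The formula $\Delta E=32/k^2$ is stated in~\cite{AL24} without excluding $k=2$. In that case $T^c(C)$ coincides with the Tree-like gadget, and the exception is necessary.

\section{Conclusions}

The value of a Tree-like gadget is determined by the number of nodes that differ from both of their children. A true clause allows us to avoid such nodes, and a false clause forces one and needs no more. Since the shape of the tree plays no role in either fact, one argument covers the Regular-like gadget and all Tree-like gadgets, for every $k\geq2$. It establishes their correctness and their parameters. It does not address their optimality, which~\cite{AL24} examines by computer for small $k$.

\end{document}
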